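# EXACT INVERSES OF IRREGULAR CONVOLUTIONS: A WIENER LEMMA FOR BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

A distribution with bounded support is to be recovered from observations corrupted by a known error law, whose characteristic function may have zeros. We show that a finite measure on $\mathbb R^d$ can be inverted on every bounded set, by convolution with a finite measure, if and only if it has an atom. No condition on its zeros, tails or singular part is needed. Hence a kernel whose $J$-th derivative is a finite measure is inverted on bounded sets by $J$ differentiations and one such convolution exactly when its $(J-1)$-th derivative has a jump. The same principle classifies compactly supported kernels of fractional order on the line.

There are two statistical consequences. For arbitrary distributions on a ball, the errors cost only a constant factor in minimax risk, uniformly over sample sizes and integral probability metrics, if and only if their law has an atom. For kernels of order $\beta>0$ we bound the $L^p$ risk, $1\le p\le2$, of a wavelet estimator over $B^s_{p,\infty}$ balls under contamination. The rate is minimax when the kernel has compact support.

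*AMS subject classifications:* 42A85, 43A10, 45E10, 62G07.
*Keywords and phrases:* deconvolution, irregular kernel, Wiener's lemma, total variation, wavelet expansion.

## 1 Introduction

If the characteristic function of a measurement error has no zeros, deconvolution amounts to a regularized division, and the resulting rates are well understood (Fan (1991)). Many common error laws, beginning with the uniform, do have zeros. Hall, Ruymgaart, van Gaans & van Rooij (2001) found that these can be bypassed when the input has bounded support and the kernel is a step function or a spline with finitely many knots. The input is then a finite sum of shifted derivatives of the output. They conjectured that the decay of the transform accounts for the differentiation, left the role of the finite zeros open, and asked for a classification of inverses of convolutions in the frequency domain.

Later work treats uniform errors (Groeneboom & Jongbloed (2003)) and transforms whose zeros lie in finitely many arithmetic progressions (Delaigle & Meister (2011), Belomestny & Goldenshluger (2021)). Without a restriction on the support or tails of the input, zeros do slow the rates (Hall & Meister (2007)). For one-sided kernels there are inversion formulas based on resolvents (van Es, Jongbloed & van Zuijlen (1998)). In analysis, Ehrenpreis (1960) characterized the compactly supported kernels that have a fundamental solution among distributions, and Abramczuk (1984) showed that those which are measures with an atom qualify. These results do not provide an inverse that is a measure.

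We write $\delta$ for the unit mass at $0$, $U_R$ for the open ball of radius $R$ about $0$, $e_t(x)=e^{\mathrm i\langle t,x\rangle}$, and $\tilde\mu(t)=\int e_t\,d\mu$. Test functions are smooth and compactly supported. We study the equation

$$\nu*\mu=\delta\quad\text{on }U_R. \tag{1.1}$$

If $f$ is supported by a compact set $S$ of diameter less than $R$, then (1.1) gives $f=\nu*(\mu*f)$ near $S$.

Our main result, Theorem 5.1, is that *for a finite measure $\mu$, equation (1.1) can be solved by a finite measure for every $R$ if and only if $\mu$ has an atom*. Equivalently, $|\tilde\mu|^2$ must have positive mean. Now let $k$ be an error law, identified with its density when it has one. If $\mathcal Lk$ is such a measure for a differential operator $\mathcal L$ with constant coefficients, then $g=k*f$ is inverted by

$$f=\nu*\mathcal Lg\quad\text{near }S. \tag{1.2}$$

Thus $\mathcal L$ compensates the decay of $\tilde k$, and the finite zeros, however they are arranged, are absorbed by an absolutely convergent superposition of shifts.

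The $L^2$ inequality implied by (1.2) can also be deduced from the Logvinenko–Sereda theorem (see Kovrijkine (2001)). What is new, to our knowledge, is that $\nu$ is a measure, so that the inversion is stable in total variation and in every $L^p$.

The construction has an algebraic model in the Dedekind–Mertens lemma and the theorem of McCoy (1942), by which a polynomial whose coefficients generate the unit ideal is not a zero divisor. It starts from a Bezout identity, as in multichannel deconvolution (Casey & Walnut (1994)), but our channels are unobserved frequency shifts of a single kernel. They are removed by polynomial interpolation in the frequency variable. A related extrapolation is used by Meister (2007).

Section 2 gives examples, and Section 3 shows why the traditional approaches do not yield (1.1). The inverse is constructed in Section 4. In Section 5 we classify the kernels that act as an integration of a given order; kernels without a definite order are not classified. Estimation is the subject of Section 6. The letters $c$ and $C$ denote generic positive constants.

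## 2 Examples

**Example 2.1** Let $k$ be a density of bounded variation on $\mathbb R$ with at least one jump. Then $k'$ is a finite measure with an atom. The jumps may be dense, there may be a singular continuous component, and both tails may be heavy. More generally, $k^{(J)}$ may be a finite measure with an atom. The triangular and Epanechnikov densities have $J=2$.

**Example 2.2** Suppose that some measurements in $\mathbb R^d$ are exact, but it is not known which. Then $k$ itself has an atom and $\mathcal L$ is the identity. A one-dimensional model of this kind is studied by Hesse (1995). For a multivariate boxcar, take $k=u\mathbf 1_{[0,1]^d}$ with $u$ smooth and $u(0)>0$. Then $\partial_1\cdots\partial_dk$ is a finite measure with an atom at $0$.

**Example 2.3** The Beta$(a,b)$ density has a singularity of Abel type, of order $\beta=\min(a,b)$, at an endpoint. The arcsine and semicircle laws are instances with infinitely many Fourier zeros. For noninteger $\beta$ we will replace the finite measures by a larger algebra.

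## 3 Limits of the traditional approaches

One traditional approach is to divide by $\tilde\mu$. This can fail even without zeros: by Wiener & Pitt (1938), there are finite measures with $\inf|\tilde\mu|>0$ for which $1/\tilde\mu$ is not the transform of a finite measure. The other approach is the Neumann series used by Hall et al. (2001). It converges locally if the atom is dominant or lies at an end of the support, and then yields one locally finite measure that solves (1.1) for all $R$. We show that in general there is no such measure.

There are Cantor sets in $\mathbb R$ that are linearly independent over $\mathbb Q$ (Rudin (1962), Chapter 5). After scaling and reflecting pieces, we obtain such a set $E\subset[-1,1]$ carrying an atomless probability measure $\tau$ with mass $\frac12$ on each side of $0$. Put

$$\mu=\tfrac14\delta+\tfrac34\tau,\qquad E_0=\{0\},\qquad E_j=E_{j-1}+E. \tag{3.1}$$

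Suppose that $x+e$ and $x+e'$ both lie in $E_j$, where $j\ge1$ and $e\ne e'$ are in $E$. Then $e'+\sum_1^je_i=e+\sum_1^je_i'$, where $x+e=\sum_1^j e_i$ and all summands are in $E$. By independence $e$ is one of the $e_i$, so $x\in E_{j-1}$. Hence $\tau(E_j-x)$ is $1$ for $x\in E_{j-1}$ and $0$ otherwise. For every locally finite $\nu$ this gives

$$(\nu*\tau)|_{E_j}=(\nu|_{E_{j-1}})*\tau .$$

If $\nu$ solves (1.1), then $\nu(\{0\})=4$, because $\nu*\tau$ has no atoms. Since $0\notin E_j\subset[-j,j]$ for $j\ge1$, induction yields $\nu|_{E_j}=4(-3)^j\tau^{*j}$ for $j<R$. A walk whose steps all point towards the origin stays in $[-1,1]$, so $\tau^{*j}([-1,1])\ge2^{-j}$. We have proved the following.

**Theorem 3.1** *Let $\mu$ be as in (3.1) and $R\ge1$. Every locally finite measure solving (1.1) satisfies $|\nu|([-1,1])\ge4(3/2)^{R-1}$. In particular, no locally finite measure satisfies $\nu*\mu=\delta$ on $\mathbb R$.*

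A general construction must therefore depend on $R$, and exponential growth in $R$ is the best that it can achieve.

## 4 Exact inverses on bounded sets

Call a Banach space $\mathcal A$ of tempered distributions on $\mathbb R^d$ *admissible* if it has the following properties.

**(A1)** $\|\tilde u\|_\infty\le C\|u\|$, $\delta\in\mathcal A$, and $\|u*v\|\le\|u\|\,\|v\|$, where convolution is defined by multiplying transforms.

**(A2)** For $u\in\mathcal A$ the map $t\mapsto e_tu$ is continuous into $\mathcal A$, and $\|e_tu\|\le C(1+|t|)^r\|u\|$ for a fixed integer $r\ge0$.

The space $\mathcal M$ of finite complex measures, with the total variation norm, is admissible by dominated convergence. Multiplication by $e_t$ shifts the transform, so

$$e_t(u*v)=(e_tu)*(e_tv). \tag{4.1}$$

Writing a test function as $\chi=\int\chi^\vee(t)e_t\,dt$, we obtain from (A2), with $r'=r+d+1$,

$$\chi u=\int\chi^\vee(t)\,e_tu\,dt\in\mathcal A,\qquad \|\chi u\|\le C\|u\|\sum_{|\alpha|\le r'}\|\partial^\alpha\chi\|_1. \tag{4.2}$$

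Fix a test function $\chi_1$ supported in $U_2$ and equal to $1$ on $U_1$, and put $\chi_R=\chi_1(\cdot/R)$. Then $\chi_Ru=\int\chi_1^\vee(t)e_{t/R}u\,dt$. It follows that $\|\chi_Ru\|\le C_0\|u\|$ for all $R\ge1$, and that $\chi_Ru\to u$ as $R\to\infty$.

Let $\mu\in\mathcal A$. Suppose that there are a unit vector $\omega$, distinct reals $\xi_1,\dots,\xi_L$, and $\gamma_1,\dots,\gamma_L\in\mathcal A$ such that

$$\sum_{l=1}^L\tilde\gamma_l(t)\,\tilde\mu(t+\xi_l\omega)=1,\qquad t\in\mathbb R^d. \tag{4.3}$$

We solve (1.1), for $R\ge1$, in three steps. For real $\xi$ we abbreviate $e_{\xi\omega}$ to $e_\xi$. Let $T=1+\max|\xi_l|$, and choose $\eta\in(0,1]$ with $|\xi_l-\xi_{l'}|\ge2\eta$ for $l\neq l'$. Choose $A\ge1$ so that $\|e_\xi\mu\|$ and all $\|e_\xi\gamma_l\|$ are at most $\sqrt A$ for $|\xi|\le2T$.

*Step 1: splitting $\delta$ into common multiples of many shifts.* Identity (4.3) says that $\delta=\sum_l\gamma_l*(e_{\xi_l}\mu)$. Multiply it by $e_{j\eta/N}$ for $j=1,\dots,N$, and convolve the $N$ resulting identities. By (4.1),

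$$\delta=\sum_{\mathbf l\in\{1,\dots,L\}^N}\rho_{\mathbf l},\qquad \rho_{\mathbf l}=\mathop{*}_{j=1}^N\big[(e_{j\eta/N}\gamma_{l_j})*(e_{t_j}\mu)\big],\qquad t_j=\xi_{l_j}+\frac{j\eta}N. \tag{4.4}$$

Fix $\mathbf l$. The nodes satisfy $|t_j|\le T$ and $|t_i-t_j|\ge\eta|i-j|/N$, whether or not $l_i=l_j$. Multiplication by $e_{-t_i}$ turns one factor of $\rho_{\mathbf l}$ into $\mu$. Thus

$$e_{-t_i}\rho_{\mathbf l}=\mu*\rho_{\mathbf l,i},\qquad \|\rho_{\mathbf l}\|,\ \|\rho_{\mathbf l,i}\|\le A^N,\qquad i=1,\dots,N. \tag{4.5}$$

*Step 2: interpolation.* Let $c_{\mathbf l,i}=\prod_{j\ne i}t_j/(t_j-t_i)$ be the Lagrange weights for evaluation at $0$, and put $p_{\mathbf l}=\sum_ic_{\mathbf l,i}e_{-t_i}$. The separation of the nodes gives

$$\sum_i|c_{\mathbf l,i}|\le\sum_{i=1}^N\frac{(TN/\eta)^{N-1}}{(i-1)!\,(N-i)!}=\frac{(2TN/\eta)^{N-1}}{(N-1)!}\le\Big(\frac{2eT}\eta\Big)^N. \tag{4.6}$$

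Apply the Hermite–Genocchi formula for the interpolation error to $t\mapsto e^{-\mathrm ity}$, where $y=\langle\omega,x\rangle$. It gives

$$1-p_{\mathbf l}(x)=(\mathrm iy)^N\,t_1\cdots t_N\int_\Sigma\exp\Big(-\mathrm iy\sum_j\theta_jt_j\Big)d\theta .$$

Here $\Sigma=\{\theta_j\ge0,\ \sum\theta_j\le1\}\subset\mathbb R^N$ has volume $1/N!$. On $U_{6R}$, therefore, $1-p_{\mathbf l}$ and its derivatives up to order $r'$ are bounded by $(N+T)^{r'}(6RT)^N/N!$.

Set $\nu_0=\sum_{\mathbf l,i}c_{\mathbf l,i}\rho_{\mathbf l,i}$. By (4.4)–(4.6) we have $\|\nu_0\|\le(2eTLA/\eta)^N$ and

$$w:=\delta-\mu*\nu_0=\sum_{\mathbf l}(1-p_{\mathbf l})\rho_{\mathbf l}.$$

Applying (4.2) to the test functions $\chi_{3R}(1-p_{\mathbf l})$ yields

$$\|\chi_{3R}w\|\le CR^d(N+T)^{r'}\frac{(6RTLA)^N}{N!}. \tag{4.7}$$

For $N\ge12eTLAR$ the right side is at most $C(2N)^{d+r'}2^{-N}$. Take $N=\lceil C_1R\rceil$, with $C_1$ independent of $R$ and so large that this bound is at most $1/(4C_0)$. Finally, replace $\nu_0$ by a sufficiently close compactly supported element, and redefine $w=\delta-\mu*\nu_0$. Then

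$$\|\nu_0\|\le e^{CR},\qquad\|\chi_{3R}w\|\le\frac1{2C_0}.$$

*Step 3: removing the error.* The operator $Vu=\chi_R\cdot((\chi_{3R}w)*u)$ has norm at most $\frac12$ on $\mathcal A$. Hence $\sigma=\sum_{j\ge0}V^j\delta$ satisfies $\sigma=\delta+V\sigma$. It has norm at most $2\|\delta\|$ and compact support in $U_{2R}$. Because of this support, $V\sigma=w*\sigma$ on $U_R$. So $\nu=\nu_0*\sigma$ satisfies

$$\mu*\nu=\sigma-w*\sigma=\delta\quad\text{on }U_R .$$

This proves the first assertion of the following theorem.

**Theorem 4.1** *Let $\mathcal A$ be admissible and $\mu\in\mathcal A$. If (4.3) holds, there is a $C$ such that, for every $R\ge1$, equation (1.1) has a compactly supported solution $\nu\in\mathcal A$ with $\|\nu\|\le e^{CR}$. Conversely, if $d=1$ and (1.1) has a solution in $\mathcal A$ for a single $R>0$, then an identity (4.3) holds.*

*Proof of the converse.* Let $I$ be the ideal generated by all $e_t\mu$, so that (4.3) means $\delta\in I$. Take a test function $\chi$ supported in $U_R$ with $\chi(0)=1$. By (4.1) and (4.2),

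$$\delta=\chi\cdot(\nu*\mu)=\int\chi^\vee(t)\,(e_t\nu)*(e_t\mu)\,dt\in\bar I .$$

Elements close to $\delta$ are invertible, so $\delta\in I$. ∎

On the line, then, invertibility on one arbitrarily short interval implies invertibility on every bounded interval. It is decided by finitely many translates of $\tilde\mu$ taken together, each of which may have zeros.

## 5 Classification of the kernels

We will use Wiener's theorem (Rudin (1962), Section 5.6): for $\mu\in\mathcal M$,

$$\lim_{T\to\infty}(2T)^{-d}\int_{[-T,T]^d}|\tilde\mu(t)|^2dt=\sum_x|\mu(\{x\})|^2. \tag{5.1}$$

**Theorem 5.1** *For a finite complex measure $\mu$ on $\mathbb R^d$ the following are equivalent.*

*(i) $\mu$ has an atom; that is, the mean (5.1) is positive.*

*(ii) There is a $C$ such that, for every $R\ge1$, equation (1.1) is solved by a compactly supported measure of total variation at most $e^{CR}$.*

*(iii) For some $p\in[1,\infty]$, some ball $S$ and some $c>0$, we have $\|\mu*f\|_p\ge c\|f\|_p$ for all test functions $f$ supported in $S$.*

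*In that case (iii) holds for every ball, with one constant for all $p$. It also holds in total variation for all finite measures supported in the ball.*

*Proof.* Assume (i). After a translation, $a=\mu(\{0\})\ne0$. By Fubini's theorem, almost every $v\in\mathbb R^d$ satisfies

$$|\mu|\{x\ne0:\langle v,x\rangle\in2\pi\mathbb Z\}=0.$$

Fix such a $v\neq0$. By dominated convergence, $((1+e_v)/2)^m\mu\to a\delta$ in $\mathcal M$ as $m\to\infty$. For large $m$ this linear combination of $\mu,e_v\mu,\dots,e_{mv}\mu$ is therefore invertible. That gives (4.3) with $\omega=v/|v|$, and Theorem 4.1 yields (ii).

If (ii) holds and $R>\operatorname{diam}S$, then $f=\mathbf 1_S\cdot(\nu*\mu*f)$. This gives (iii) and the final assertions, with $c=1/\|\nu\|$.

Suppose that $\mu$ has no atom, and let $\chi$ be a test function. We have $\mu*(e_t\chi)=e_tu_t$, where

$$u_t(x)=\int\chi(x-y)e_{-t}(y)\,\mu(dy).$$

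For fixed $x$, the averages of $|u_t(x)|$ over $t\in[-T,T]^d$ tend to $0$ by (5.1). Since $|u_t|\le|\chi|*|\mu|\in L^1$, so do the averages of $\|u_t\|_1$. The $u_t$ are uniformly Lipschitz, so convergence to $0$ in $L^1$ entails uniform convergence. Hence there are $t_j$ with $|t_j|\to\infty$ and

$$\|\mu*(e_{t_j}\chi)\|_p\to0,\qquad1\le p\le\infty. \tag{5.2}$$

Thus (iii) fails. ∎

If $\mu$ is real, $\nu$ may be replaced by its real part. By Theorem 3.1 the exponential order in (ii) cannot be improved.

**Corollary 5.2** *Let $k$ be any probability law on $\mathbb R^d$, $\mathcal L$ a differential operator with constant coefficients, and $S$ a closed ball.*

*(a) We have $\|\mathcal L(k*f)\|_1\asymp\|f\|_1$ for test functions supported in $S$ if and only if $\mathcal Lk$ is a finite measure with an atom.*

*(b) Suppose that $\mathcal Lk$ is a finite measure. There is a finite measure $\nu$ such that (1.2) holds for all integrable $f$ supported in $S$ if and only if $\mathcal Lk$ has an atom.*

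*(c) Let $d=1$ and let $W_1$ be the Wasserstein distance. Then*

$$\|k*P-k*Q\|\asymp W_1(P,Q)$$

*for all probability measures $P,Q$ on $[0,1]$ if and only if $k$ has a density of bounded variation with a jump.*

*Proof.* The upper bound in (a), applied to an approximate identity, forces $\mathcal Lk\in\mathcal M$. The rest of (a) and (b) is Theorem 5.1.

For (c), let $H$ be the difference of the two distribution functions. Then $W_1(P,Q)=\|H\|_1$ and $k*(P-Q)=k'*H$, so sufficiency follows from Theorem 5.1. Every real test function supported in $[0,1]$ is a multiple of such an $H$, so necessity follows from (a). ∎

Inversion inequalities between these two distances have been studied under assumptions that exclude zeros; see Nguyen (2013) and Rousseau & Scricciolo (2024). Part (c) determines when the two distances are equivalent.

We turn to fractional orders, with $d=1$. Let $\Delta_j$, $j\ge0$, be the Littlewood–Paley blocks. For $1\le p,q\le\infty$, the norm of $u$ in $B^s_{p,q}$ is the $\ell^q$ norm of $(2^{js}\|\Delta_ju\|_p)_j$. We use three standard facts. The first two are in Triebel (1983), Sections 2.3.8 and 2.8.2, and the third is Young's inequality applied to each block.

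* The operator $\Lambda^\alpha$ with multiplier $\lambda^\alpha$, where $\lambda(t)=(1+t^2)^{1/2}$, is an isomorphism from $B^s_{p,q}$ onto $B^{s-\alpha}_{p,q}$.
* For a sufficiently large $r=r(s)$, $\|\chi u\|_{B^s_{p,q}}\le C\|\chi\|_{C^r}\|u\|_{B^s_{p,q}}$.
* $\|u*v\|_{B^{s+\alpha}_{p,q}}\le C\|u\|_{B^\alpha_{1,\infty}}\|v\|_{B^s_{p,q}}$.

Say that an error law $k$ *has order* $\beta>0$ if $k\in B^\beta_{1,\infty}$ and, for every $R$, there is a $\kappa\in B^{-\beta}_{1,\infty}$ with $\kappa*k=\delta$ on $U_R$. The kernels of Example 2.1 have order $J$, with $\kappa=\nu^{(J)}$. If $k$ has order $\beta$ and $f\in B^s_{p,q}$ is supported in a given bounded interval, then $f=\chi\cdot(\kappa*k*f)$ for suitable fixed $\chi$ and $\kappa$. Consequently

$$\|k*f\|_{B^{s+\beta}_{p,q}}\asymp\|f\|_{B^s_{p,q}}. \tag{5.3}$$

Let $\mathcal B$ consist of those $u\in B^0_{1,\infty}$ for which $t\mapsto e_tu$ is norm continuous; continuity at $0$ suffices. It is a closed subalgebra, and it is admissible once the norm is multiplied by a constant. We need two kinds of elements of $\mathcal B$.

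First, call $m\in C^2(\mathbb R)$ a *symbol* if $\lambda^jm^{(j)}$ is bounded for $j=0,1,2$. The inequality $\|v\|_1^2\le C\|\tilde v\|_2\|\tilde v'\|_2$, applied to each block, shows that

$$\|u\|_{B^0_{1,\infty}}\le C(\|\tilde u\|_\infty+\|\lambda\tilde u'\|_\infty). \tag{5.4}$$

Applying this to $m$ and to $m(\cdot+\xi)-m$ shows that every symbol is the transform of an element of $\mathcal B$.

Second, let $\alpha\in\mathbb R$ and let $v\in B^\alpha_{1,\infty}$ have compact support. Then $\xi\mapsto e_\xi v$ is continuous in $B^\alpha_{1,\infty}$, by the second fact above, and

$$e_\xi\Lambda^\alpha v=w_\xi*\Lambda^\alpha(e_\xi v),\qquad\tilde w_\xi=\lambda^\alpha(\cdot+\xi)/\lambda^\alpha. \tag{5.5}$$

Both $\tilde w_\xi$ and its reciprocal are symbols, and $w_\xi\to\delta$ as $\xi\to0$ by (5.4). Hence $\Lambda^\alpha v\in\mathcal B$.

**Theorem 5.3** *Let $k$ be a compactly supported probability law on $\mathbb R$, and let $\beta>0$. The following are equivalent.*

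*(i) $k$ has order $\beta$.*

*(ii) On some nonempty open interval, (5.3) holds for all $s\in\mathbb R$ and $1\le p,q\le\infty$.*

*(iii) $k\in B^\beta_{1,\infty}$, and $\mu=\Lambda^\beta k$ satisfies an identity (4.3) in $\mathcal B$.*

*These statements hold if $k\in B^\beta_{1,\infty}$ and there are a point $x_0$ and a test function $\phi$ such that $m(t)=e^{-\mathrm itx_0}\widetilde{\phi k}(t)$ satisfies*

$$|m(t)|\ge c|t|^{-\beta},\qquad|m^{(j)}(t)|\le C|t|^{-\beta-j},\quad j=0,1,2, \tag{5.6}$$

*for all large $|t|$.*

*Proof.* We have seen that (i) implies (ii). Theorem 4.1 shows that (iii) implies (i), with $\kappa=\Lambda^\beta\nu$.

Assume (ii). By translation we may take the interval to be $U_R$. The choice $f=\delta\in B^0_{1,\infty}$ gives $k\in B^\beta_{1,\infty}$. For test functions supported in $U_R$,

$$|f(0)|\le\|f\|_{B^0_{\infty,1}}\le C\|k*f\|_{B^\beta_{\infty,1}}.$$

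By the Hahn–Banach theorem there is a tempered distribution $\kappa$ with $(\kappa*k*f)(0)=f(0)$ for these $f$, and with $|(\kappa*v)(0)|\le C\|v\|_{B^\beta_{\infty,1}}$ for all Schwartz functions $v$. Replacing $v$ by $\Delta_jv$ gives $\|\Delta_j\kappa\|_1\le C2^{j\beta}$. Thus $\kappa\in B^{-\beta}_{1,\infty}$ and $\kappa*k=\delta$ on $U_R$.

Since $k$ has compact support, both properties survive multiplication of $\kappa$ by a sufficiently wide cutoff. Then $\Lambda^{-\beta}\kappa\in\mathcal B$ solves (1.1), and the converse part of Theorem 4.1 gives (iii).

Now assume (5.6), translated so that $x_0=0$. Let $I$ be the ideal of $\mathcal B$ generated by the $e_\xi\mu$. By (5.5) it contains every $\Lambda^\beta(e_\xi k)$, so

$$\Lambda^\beta(\phi k)=\int\phi^\vee(\xi)\,\Lambda^\beta(e_\xi k)\,d\xi\in\bar I.$$

If the test function $\theta$ equals $1$ on a long enough interval about $0$, then $(1-\theta)/(\lambda^\beta m)$ is a symbol. Hence $1-\theta$ is the transform of an element of $\bar I$.

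Since $\tilde\mu$ is smooth and $\tilde\mu(0)=1$, there are finitely many translates $m_l$ of $\tilde\mu$ such that $h=\sum|m_l|^2>0$ on the support of $\theta$. So $\theta=\sum(\theta\bar m_l/h)m_l$ is the transform of an element of $I$. It follows that $\delta\in\bar I$, hence $\delta\in I$, which is (iii). ∎

Condition (5.6) is the customary assumption of ordinary smoothness, but it is imposed on a single piece of the kernel and only at high frequencies. The density of Example 2.3 lies in $B^\beta_{1,\infty}$, and (5.6) holds at its more singular endpoint. Both facts follow from (5.4) and the classical expansion $\int_0^\infty x^{a-1}u(x)e^{\mathrm itx}dx\sim u(0)\Gamma(a)(-\mathrm it)^{-a}$, valid for $a>0$ and test functions with $u(0)\ne0$.

## 6 Estimation and risk when the exact inverse is used

We first estimate an arbitrary probability measure $P$ on a closed ball $S\subset\mathbb R^d$, from a sample $X_1,\dots,X_n$ of $k*P$. Let $\Psi$ be a countable, uniformly bounded class of real Borel functions on $S$. Write $\|P-Q\|_\Psi=\sup_{\psi\in\Psi}|P\psi-Q\psi|$ and

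$$r_n(k,\Psi)=\inf_{\hat P}\sup_P\mathbf E\|\hat P-P\|_\Psi .$$

The infimum is over all, possibly randomized, estimators of the family $(P\psi)_{\psi\in\Psi}$. These losses include the Kolmogorov and Wasserstein distances. The risk without measurement errors is $r_n(\delta,\Psi)$. Let $d_n=\sup_P\mathbf E\|P_n-P\|_\Psi$, where $P_n$ is the empirical measure of an error-free sample.

Suppose that $k$ has an atom, and let $\nu$ be a real solution of (1.1) for $\mu=k$ and $R>\operatorname{diam}S$. Fix $x_0\in S$, put $\psi^\circ=(\psi-\psi(x_0))\mathbf 1_S$, and define

$$\hat P\psi=\psi(x_0)+\frac1n\sum_{j=1}^n\int\psi^\circ(X_j+u)\,\nu(du). \tag{6.1}$$

This is unbiased, because $P*k*\nu=P$ on $S$. For fixed $u$, let $Y_j=X_j+u$ if this point lies in $S$, and $Y_j=x_0$ otherwise. The $Y_j$ are i.i.d. in $S$, and $\psi^\circ(X_j+u)=\psi(Y_j)-\psi(x_0)$. Taking the supremum and the expectation inside the integral gives

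$$\mathbf E\|\hat P-P\|_\Psi\le\|\nu\|\,d_n. \tag{6.2}$$

A standard symmetrization shows that $r_n(\delta,\Psi)\ge d_n/4$. Draw $Z_i^+,Z_i^-$, $i\le2n$, independently from any $P$, together with independent fair signs $\sigma_i$. Take $(2n)^{-1}\sum_i\delta_{Z_i^{\sigma_i}}$ as the unknown law, and sample from it by drawing $n$ indices. Let $\mathcal U$ consist of the first $n$ indices that were not drawn.

Given everything except the signs in $\mathcal U$, the unknown law is a known measure plus the symmetric term

$$\frac1{4n}\sum_{i\in\mathcal U}\sigma_i(\delta_{Z_i^+}-\delta_{Z_i^-}).$$

No estimator has conditional risk below the expected norm of this term. Unconditionally, that expectation is $\frac14\mathbf E\|P_n-P_n'\|_\Psi\ge\frac14\mathbf E\|P_n-P\|_\Psi$, where $P_n'$ is an independent copy of $P_n$. Since errors can always be added to clean data, we obtain the first half of the following dichotomy.

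**Theorem 6.1** *If $k$ has an atom, there is a constant $C=C(k,S)$ such that*

$$r_n(\delta,\Psi)\le r_n(k,\Psi)\le C\,r_n(\delta,\Psi)$$

*for all $n$ and all $\Psi$ as above. The single estimator (6.1) attains the upper bound for all $\Psi$. If $k$ has no atom, then for every $n$*

$$\sup_{|\psi|\le1}r_n(k,\{\psi\})\ge\tfrac12,\qquad\text{whereas}\qquad\sup_{|\psi|\le1}r_n(\delta,\{\psi\})\le n^{-1/2}.$$

*Proof of the second half.* Let $\chi$ be a smooth density supported in $S$, take $t_j$ as in (5.2), and put $\psi_j=\cos\langle t_j,\cdot\rangle$. Let $P_j^\pm$ have density proportional to $\chi(1\pm\psi_j)$. By the Riemann–Lebesgue lemma the normalizing constants tend to $1$ and $P_j^\pm\psi_j\to\pm\frac12$. By (5.2), $\|k*P_j^+-k*P_j^-\|\to0$. For fixed $n$, the two-point bound gives $\liminf_jr_n(k,\{\psi_j\})\ge\frac12$. The last inequality follows by using the sample mean. ∎

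Next let $d=1$, let $k$ have order $\beta>0$, and fix $s>0$ and $1\le p\le2$. Let $\mathcal F$ be the class of densities supported in $[0,1]$ with $\|f\|_{B^s_{p,\infty}}\le A$. For $s\le1/p$ and large $A$ it contains discontinuous densities. We allow for contamination: the sample comes from an arbitrary law $Q$ with $\|Q-k*f\|\le\varepsilon$, where $0\le\varepsilon\le1$.

Take a compactly supported orthonormal scaling function $\varphi$ and wavelet $\psi$ of class $C^r$, with $r$ vanishing moments for $\psi$ and $r>\max(s,\beta+1)$. Write $\varphi_{M,i}=2^{M/2}\varphi(2^M\cdot-i)$, and similarly for other functions. We use the following standard bounds (Härdle, Kerkyacharian, Picard & Tsybakov (1998), Chapters 8 and 9):

* the projection $f_M$ of $f\in\mathcal F$ at level $M$ satisfies $\|f_M-f\|_p\le C2^{-Ms}$;
* $\|\sum_i b_i\varphi_{M,i}\|_p\le C2^{M(1/2-1/p)}\|b\|_{\ell^p}$;
* $\|\sum_i b_i\psi_{M,i}\|_{B^s_{p,\infty}}\le C2^{M(s+1/2-1/p)}\|b\|_{\ell^p}$.

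For $M\ge0$, let $I_M$ be the set of $i$ for which the support of $\varphi_{M,i}$ meets $[0,1]$. Take a real $\kappa$ as in the definition of order, for a fixed $R$ exceeding $1$ plus the diameter of the support of $\varphi$. Put $u_{M,i}=\kappa(-\,\cdot)*\varphi_{M,i}$. The estimator of Hall et al. (2001), with the new inverse in place of theirs, is

$$\hat f_M=\mathbf 1_{[0,1]}\sum_{i\in I_M}\Big(\frac1n\sum_{j=1}^nu_{M,i}(X_j)\Big)\varphi_{M,i}. \tag{6.3}$$

By Taylor's formula, $\|\Delta_j\varphi_{M,0}\|_1\le C2^{-M/2}\min(1,2^{-r(j-M)})$. Summing over blocks, and using $0<\beta<r-1$, we get

$$\|u_{M,0}\|_1\le C2^{M(\beta-1/2)},\qquad\|u_{M,0}'\|_1\le C2^{M(\beta+1/2)}.$$

The $u_{M,i}$ are the translates of $u_{M,0}$ by multiples of $2^{-M}$. Comparing each value with the mean over an interval of that length gives

$$\sup_x\sum_i|u_{M,i}(x)|\le2^M\|u_{M,0}\|_1+\|u_{M,0}'\|_1\le C2^{M(\beta+1/2)}. \tag{6.4}$$

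By the choice of $R$, $\int u_{M,i}(x+y)\,k(dy)=\varphi_{M,i}(x)$ for $x\in[0,1]$ and $i\in I_M$. The coefficients in (6.3) are therefore unbiased when $\varepsilon=0$. By (6.4), contamination shifts their means by at most $C\varepsilon2^{M(\beta+1/2)}$ in $\ell^1$, and hence in $\ell^p$. Also by (6.4), their variances sum to at most $C2^{M(2\beta+1)}/n$. As the $L^p$ norm on $[0,1]$ is bounded by the $L^2$ norm,

$$\mathbf E\|\hat f_M-f\|_p\le C\big(2^{-Ms}+n^{-1/2}2^{M(\beta+1/2)}+\varepsilon2^{M(\beta+1-1/p)}\big).$$

The choice $2^M\asymp\min(n^{1/(2s+2\beta+1)},\varepsilon^{-1/(s+\beta+1-1/p)})$ yields the upper bound below.

**Theorem 6.2** *Let $k$ have order $\beta>0$, and let $s>0$ and $1\le p\le2$. With $M$ as above, uniformly in $n\ge1$ and $\varepsilon\in[0,1]$,*

$$\sup_{f\in\mathcal F}\ \sup_{\|Q-k*f\|\le\varepsilon}\mathbf E\|\hat f_M-f\|_p\le C\Big(n^{-s/(2s+2\beta+1)}+\varepsilon^{s/(s+\beta+1-1/p)}\Big).$$

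*If $k$ has compact support and $A$ is sufficiently large, the minimax risk has the same order.*

*Proof of the lower bound.* Let $f_0$ be a smooth density supported in $[0,1]$ and positive on $(0,1)$, and let $A>\|f_0\|_{B^s_{p,\infty}}$. The smoothness and vanishing moments of $\psi$ give $\|\Delta_j\psi_{m,i}\|_q\le C2^{m(1/2-1/q)}2^{-r|j-m|}$. Since $k\in B^\beta_{1,\infty}$, it follows that

$$\|k*\psi_{m,i}\|_q\le C2^{m(1/2-1/q-\beta)},\qquad q=1,2. \tag{6.5}$$

Below, $m$ exceeds a fixed $m_0$ and $c_0>0$ is a small constant.

For the first term, take $\asymp2^m$ wavelets $\psi_{m,i}$ with disjoint supports in $[\frac14,\frac34]$. Put

$$f_\theta=f_0+a\sum_i\theta_i\psi_{m,i},\qquad\theta_i\in\{0,1\},\qquad a=c_02^{-m(s+1/2)}.$$

Then $f_\theta\in\mathcal F$ and $f_\theta\ge f_0/2$. The functions $k*\psi_{m,i}$ are supported in the compact set $\operatorname{supp}k+[\frac14,\frac34]$, on which $k*f_0$ is continuous and positive. By (6.5), changing one $\theta_i$ changes the law of an observation by at most $Ca^22^{-2m\beta}$ in $\chi^2$ divergence. This is at most $1/n$ when $2^m\asymp n^{1/(2s+2\beta+1)}$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) bounds the $L^1[0,1]$ risk, and hence the $L^p$ risk, below by $c\,2^ma2^{-m/2}\asymp2^{-ms}$.

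For the second term let $\varepsilon>0$. Take a test function $\zeta\ge|\psi|$, and an $i$ such that $\zeta_{m,i}$ is supported in $[0,1]$. Put

$$f_\pm=\Big(1-a\int\zeta_{m,i}\Big)f_0+a(\zeta_{m,i}\pm\psi_{m,i}),\qquad a=c_02^{-m(s+1/2-1/p)}.$$

By scaling, $\|\zeta_{m,i}\|_{B^s_{p,\infty}}\le C2^{m(s+1/2-1/p)}$ and $a\int\zeta_{m,i}\le Cc_0$, so $f_\pm\in\mathcal F$. We have $\|f_+-f_-\|_p\asymp2^{-ms}$, while (6.5) gives

$$\|k*(f_+-f_-)\|_1\le2^{-m(s+\beta+1-1/p)}.$$

Take the least $m>m_0$ for which the right side is at most $\varepsilon$. Then $Q=k*f_+$ is allowed under both $f_+$ and $f_-$, so the risk is at least $\frac12\|f_+-f_-\|_p$. This has the stated order. ∎

**Remark 6.1** An inverse bounded only in $L^2$ would control the $\ell^2$ norm in (6.4), but not the $\ell^1$ norm. The argument would then give the contamination term $\varepsilon^{s/(s+\beta+1/2)}$ for every $p\le2$, which is suboptimal when $p<2$.

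**Remark 6.2** The boxcar is excluded from the wavelet–vaguelette method of Donoho (1995). For bounded densities on $[0,1]$, however, every kernel of Example 2.1 can be reduced exactly to a regular one.

Let $G$ be the Gamma$(J,1)$ density and $\mu=(1+d/dx)^Jk$. Then $k=G*\mu$, and $\mu$ is a real finite measure of mass $1$ with an atom. Suppose that $f\le A$. Take a test function $\chi\ge\mathbf 1_{[0,1]}$, and put $b=A|\mu|*\chi$ and $z=1+\int b$. Then $f^*=(\mu*f+b)/z$ is a probability density.

Keep each observation with probability $1/z$, and otherwise replace it by an independent draw from $G*b/\int b$. The result is an i.i.d. sample from $G*f^*$, and by Theorem 5.1

$$f=\nu*(zf^*-b)\quad\text{near }[0,1].$$

The affine map $f\mapsto f^*$ is bi-Lipschitz in every $L^p$ and $B^s_{p,q}$ norm with $1\le p,q\le\infty$. Any estimator for Gamma errors on the line, linear or not, therefore yields an estimator for $k$. Its loss on $[0,1]$, in each of these norms, is at most a constant times that of the original estimator at $f^*$.
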